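\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1: }}{\qquad\rule{2mm}{2mm}\par\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\field}{{\mathbb F}}
\newcommand{\identity}{{\mathbb I}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}

\begin{document}

\title{\bf Perfect Encryption of Quantum Bits with Non-Uniform Keys and
Little or No Ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nayak and Sen showed that a general one-way quantum encryption scheme may
use an ancilla that depends on the key, and that perfect encryption of $n$
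qubits still requires $2n$ bits of key entropy. We ask how much more can be
required of the key, and how much the ancilla helps.

We show that every known key distribution of min-entropy at least $2n$, which
is a necessary condition, encrypts $n$ qubits perfectly with a
key-independent ancilla of $O(\log^* n)$ qubits. No ancilla at all is needed
once the min-entropy exceeds $2n$ by $4^{-n+O(\log^* n)}$. Two examples mark
the limits of these results. In every odd dimension $d\ge3$, some key of
min-entropy above $2\log d$ requires ciphertext of dimension at least $2d$.
And there is a finite set of key distributions for which a single scheme with
one key-dependent ancilla qubit encrypts $n$ qubits perfectly, while no single
scheme with a key-independent ancilla encrypts one bit perfectly.
\end{abstract}

\section{Introduction}
\label{sec-intro}

In a one-way scheme for encrypting quantum states, Alice and Bob share a
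classical key $k$, drawn with probability $p_k$ from a finite set. Alice
applies a quantum operation $E_k$ to her message, and Bob undoes it. The scheme
is \emph{perfect} if Bob recovers the message exactly and the ciphertext,
averaged over the key, does not depend on the message. Nayak and
Sen~\cite[Theorem~2.1]{NS} proved that exact recovery forces
$E_k(\rho)=U_k(\rho\otimes\omega_k)U_k^\dagger$ for some unitary $U_k$ and some
ancilla state $\omega_k$. There are thus three classes of schemes: those with
no ancilla, studied by Boykin and Roychowdhury~\cite{BR}; those with a
\emph{fixed} ancilla $\omega_k=\omega$, studied by Ambainis, Mosca, Tapp and
de~Wolf~\cite{AMTW}; and the general ones.

Nayak and Sen showed that in the general class, as in the other two, a key for
$n$ qubits has Shannon entropy at least $2n$. The quantum one-time pad meets
this bound with a uniform key. This does not tell us whether the three classes
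accept the same keys, or whether a stronger bound holds when the ancilla is
restricted. Those are the questions of this note. Bouda and Ziman~\cite{BZ},
who analyzed ancilla-free schemes for one qubit, also suggested studying the
role of the ancilla.

One strengthening of the bound is known. Boykin and Roychowdhury showed that
$p_k\le4^{-n}$ for every $k$ in an ancilla-free scheme, i.e., that the
\emph{min-entropy} $-\log\max_kp_k$ is at least $2n$. Lie, Choi and
Jeong~\cite{LCJ} showed that min-entropy is the exact criterion when the key is
a pure entangled state and the ciphertext may be arbitrarily long. The same is
true of classical keys, as we recall in Lemma~\ref{lem-criterion}. The
resulting scheme publicly announces a set of keys on which the key is
conditionally uniform. The announcement is a key-dependent ancilla, and it can
take more than $2n$ qubits even when there are only $4^n+1$ keys.

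Some such device may seem unavoidable. If the numbers $p_k$ are linearly
independent over the rationals, then no deterministic classical cipher is
perfect, however large the min-entropy. Neither is any ancilla-free quantum
scheme made of Clifford operations. In both cases, security would give a
non-trivial linear relation among the $p_k$ with coefficients $0,\pm1$.

We show that with general unitary operations almost nothing is needed.
\emph{Every} key distribution of min-entropy at least $2n$ encrypts $n$ qubits
perfectly with a fixed, completely mixed ancilla of $O(\log^*n)$ qubits
(Theorem~\ref{thm-ancilla}). Here $\log^*$ is the iterated logarithm. So for
qubits, the model of Ambainis \emph{et al.}\ accepts exactly the same key
distributions as the general model. Furthermore, the ancilla may be dropped
whenever
\[
\max_kp_k\quad\le\quad\frac1{4^n+c(n)},
\]
for a certain function $c(n)=2^{O(\log^*n)}$ (Theorem~\ref{thm-unitary}). Thus
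no lower bound for ancilla-free schemes can exclude a distribution whose
min-entropy exceeds $2n$ by $4^{-n+O(\log^*n)}$ bits. In both theorems the
scheme is designed for the given distribution. They are existence results, with
large constants, and we make no claim about the cost of computing the schemes.

In Section~\ref{sec-limits} we show that the ancilla cannot always be
dispensed with. In every odd dimension $d\ge3$ there is a key that meets the
min-entropy criterion with room to spare, but only allows perfect encryption
with ciphertext of dimension at least $2d$ (Theorem~\ref{thm-odd}). And if one
scheme must be perfect for each of several key distributions, a key-dependent
ancilla can be far more powerful than a fixed one (Theorem~\ref{thm-family}).

An ancilla-free scheme is a weighted unitary $1$-design~\cite{RS}, or
equivalently, a decomposition of the completely mixed bipartite state into
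maximally entangled states with weights $p_k$. If arbitrary pure states were
allowed, the possible weights would be given by the theorem of
Horn~\cite{Horn}, as observed by Nielsen~\cite{Nielsen}. To obtain unitary
operators we use the classical fact that a real unit combination of
anticommuting Pauli operators is unitary. At most $2n+1$ Pauli operators
anticommute pairwise, so we need very sparse solutions to Horn's problem. For
these we adapt two ideas: the Haar-like sparse orthogonal matrices studied by
Cheon and Shader~\cite{CS}, and the Spectral Tetris construction of Casazza
\emph{et al.}~\cite{CFMWZ,CHKWZ}. The main new ingredient is an arrangement of
all the Pauli operators in one binary tree, such that after appending very few
qubits, each anticommutes with all its descendants (Theorem~\ref{thm-tree}).

\section{Anticommuting trees}
\label{sec-trees}

Logarithms are to base $2$. We index the Hermitian Pauli operators $P_x$ on $n$
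qubits by $x\in V_n=\field_2^{2n}$. Then $P_xP_y$ equals $P_{x+y}$ up to a
phase, and $P_xP_y=(-1)^{[x,y]}P_yP_x$, where $[\cdot,\cdot]$ is the symplectic
form. We say that $x$ and $y$ \emph{anticommute} if $[x,y]=1$. Orthogonal
complements refer to this form. We identify $V_{a+b}$ with $V_a\oplus V_b$, and
write $X,Z$ for two anticommuting vectors in $V_1$.

We use the following standard facts. For $n\ge1$, the space $V_n$ contains
$2n+1$ pairwise anticommuting vectors and $2^n$ pairwise commuting vectors. A
subspace of codimension at most $j\le n$ contains a non-degenerate subspace of
dimension $2(n-j)$. A non-degenerate subspace of dimension $2t$ is isomorphic
to $V_t$, and the isomorphism may be chosen to match any two given non-zero
vectors.

A \emph{binary tree} is a rooted tree in which each node has at most two
children. A \emph{path} runs from the root to a leaf. A tree or forest whose
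nodes are labeled by vectors is \emph{anticommuting} if the labels on each path
anticommute pairwise. When the labels are distinct, we identify the nodes with
them.

\begin{theorem}
\label{thm-tree}
There is a non-decreasing function $s(n)=O(\log^*n)$ such that for all $n\ge1$
and $s\ge s(n)$, there is an anticommuting binary tree
$T\subset V_n\oplus V_s$ with the following properties.
\begin{enumerate}
\item Projection onto $V_n$ is a bijection from $T$ to $V_n\setminus\set0$.
\item There is an affine subspace $F\subseteq V_n\setminus\set0$ of codimension
at most $s$ such that every node that projects into $F$ is a leaf.
\end{enumerate}
\end{theorem}

The second property is only needed in Section~\ref{sec-unitary}. The proof is a
recursion, each step of which spends one extra qubit to replace $n$ by
$O(\log n)$. Let $t(n)=\lceil3\log n\rceil+8$, so that $t(n)<n$ for $n>32$. Let
$\ell(n)=0$ for $0\le n\le32$, and $\ell(n)=1+\ell(t(n))$ otherwise. The
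function $\ell$ is non-decreasing. Since $t(t(n))\le\log n$ for large $n$, we
have $\ell(n)=O(\log^*n)$.

We first find a deep tree with distinct labels.

\begin{lemma}
\label{lem-deep}
Let $n>32$ and $m=n-t(n)$. There are distinct vectors $x_u\in V_n$, indexed by
the binary strings $u$ of length less than $2m$, such that $x_u$ and $x_{u'}$
anticommute whenever $u$ is a proper prefix of $u'$.
\end{lemma}

\begin{proof}
We first choose vectors in $V_m$ at random, level by level, allowing
repetitions. For a string $u$ of length $j<2m$, let $x^1,\dots,x^j$ be the
vectors at its proper prefixes, let $z_u$ be their sum, and let $C_u$ be the
affine space of vectors that anticommute with all of them. Choose $x_u$
uniformly from $C_u\setminus\set{z_u}$, independently for the strings of one
level.

The sum of the $x^i$ over a non-empty proper subset of the indices commutes
with some $x^i$, and so does the empty sum if $j>0$. Hence no vector of $C_u$
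other than $z_u$ lies in the span of $x^1,\dots,x^j$. By induction the vectors
on each path are linearly independent, and $|C_u|=2^{2m-j}\ge2$. In particular
the choice is always possible.

Fix $y\in V_m$, and let $N_j$ be the number of strings $u$ of length $j$ with
$y\in C_u$. For such a string, the affine function $[\,\cdot\,,y]$ vanishes at
the point $y$ of $C_u$, so it equals $1$ on at most half of $C_u$. Thus $x_u$
anticommutes with $y$ with probability at most $\theta_j/2$, where
$\theta_j=(1-2^{j-2m})^{-1}$. If it does, both $u0$ and $u1$ are counted in
$N_{j+1}$, and otherwise neither is. For $\lambda>0$ and $j\le2m-2$, it follows
that
\[
\mathbb E\,e^{\lambda N_{j+1}}
\ \le\ \mathbb E\exp\!\Big(\frac{\theta_j}2(e^{2\lambda}-1)N_j\Big)
\ \le\ \mathbb E\exp\!\big(\theta_je^{2\lambda}\lambda\,N_j\big).
\]
Start at any level with $\lambda=1/(24m)$, and iterate back to $N_0=1$. We have
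$\prod_{j\le2m-2}\theta_j\le2$. As long as the parameter is at most $1/(4m)$,
the factors $e^{2\lambda}$ have product at most $e$. Since $2e<6$, the
parameter never exceeds $1/(4m)$, and so $\mathbb E\,e^{N_j/(24m)}<2$.

The sum of these expectations over all $y$ and $j$ is less than
$4m\cdot4^m\le e^{3m}$. So for some outcome, $N_j\le72m^2$ for all $y$ and $j$.
As $x_u\in C_u$, each vector then occurs at most $144m^3\le2^{t(n)}$ times. We
tell its occurrences apart by appending distinct members of a fixed set of
$2^{t(n)}$ commuting vectors in $V_{t(n)}$. This does not change any
commutation relation.
\end{proof}

The recursion is easiest to state when each vector is to be used several times.

\begin{lemma}
\label{lem-forest}
Let $n,r\ge0$, and for each $y\in V_n$ let $\mu(y)$ be an integer with
$2\ell(n)+2\le\mu(y)\le4^r$. There is an anticommuting forest of at most two
binary trees, with labels in $V_n\oplus V_{\ell(n)+r+64}$, in which each $y$ is
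the first component of the label of exactly $\mu(y)$ nodes, at least one of
them a leaf.
\end{lemma}

\begin{proof}
Suppose $n\le32$. Take a binary tree with $N=\sum_y\mu(y)$ nodes, filled level
by level from the left. It has $\lceil N/2\rceil\ge4^n$ leaves and at most
$2(32+r)+1$ levels. Distribute the vectors $y$ over the nodes with the required
multiplicities, so that each occurs at a leaf. Label a node at level $j$ that
holds $y$ by $(y,y,g_j)$. Here the second copy of $y$ is padded to lie in
$V_{32}$, and the $g_j\in V_{32+r}$ anticommute pairwise. The contributions of
the two copies to the symplectic form cancel, so this tree is anticommuting.

Now let $n>32$, $t=t(n)$ and $h=2(n-t)$, and take the vectors $x_u$ from
Lemma~\ref{lem-deep}. The labels will lie in
$V_n\oplus V_1\oplus V_{\ell(t)+r+64}$. The \emph{upper} nodes are the
non-empty binary strings of length at most $h$. Ordered by prefix, they form
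two binary trees. For a string $u$ and a bit $b$, label the node $ub$ by
\[
(x_u,\ bZ,\ 0).
\]
This forest is anticommuting, and it uses each $x_u$ exactly twice. Let
$\mu'(y)$ be the number of copies of $y$ that remain to be placed. Then
$2\ell(t)+2\le\mu'(y)\le4^r$.

For a string $u=u_1\cdots u_h$, write $x^j=x_{u_1\cdots u_{j-1}}$, and define
\[
Y_u\quad=\quad\set{\,y\in V_n:\ [y,x^j]=1+u_j\text{ for }j=1,\dots,h\,}.
\]
Given $y$, these equations determine $u_1,u_2,\dots$ in turn. So the sets $Y_u$
partition $V_n$. For $y\in Y_u$ and any $\gamma$,
\begin{equation}
\label{eqn-route}
\big[(y,X,\gamma),\,(x^j,u_jZ,0)\big]\quad=\quad[y,x^j]+u_j\quad=\quad1.
\end{equation}
That is, $(y,X,\gamma)$ anticommutes with the labels of $u$ and all its
ancestors.

The matrix $([x^i,x^j])_{i,j}$ has zeros on the diagonal and ones elsewhere.
Since $h$ is even, it is its own inverse over $\field_2$. So the span of the
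$x^j$ is non-degenerate, and its orthogonal complement $W_u$ is isomorphic to
$V_t$. Moreover $Y_u=c_u+W_u$ for some $c_u$ in that span, and
\begin{equation}
\label{eqn-local}
[c_u+w,\,c_u+w']\quad=\quad[w,w']\qquad\text{for all }w,w'\in W_u.
\end{equation}
Apply the induction hypothesis to $W_u$, with multiplicities $\mu'(c_u+w)$.
Replace each label $(w,\gamma)$ of the resulting forest by $(c_u+w,X,\gamma)$,
and make its roots the children of $u$. By Equations~(\ref{eqn-route})
and~(\ref{eqn-local}), doing this for every $u$ gives the required forest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-tree}]
Let $r$ be the least integer with $4^r\ge2\ell(n)+4$, so that $1\le r\le n$.
Set $s(n)=\ell(n)+2r+65$. Apply Lemma~\ref{lem-forest} to $V_{n-r}$, with
$\mu(y)=4^r$ for $y\ne0$ and $\mu(0)=4^r-2$.

Fix distinct non-zero vectors $\tau_1,\tau_2\in V_r$. For each $y$, give the
nodes that hold $y$ distinct tags $\tau\in V_r$, with the tag $\tau_1$ going to
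a leaf. For $y=0$, omit the tags $0$ and $\tau_2$. Relabel a node with label
$(y,\gamma)$ and tag $\tau$ by
\[
\big((\tau,y),\ (\tau,\gamma,X)\big).
\]
Join the trees under a new root labeled $((\tau_2,0),(\tau_2,0,Z))$, and pad
the second components with zeros so that they lie in $V_s$. The two copies of
the tag cancel in the symplectic form, so the tree is anticommuting. Each
non-zero $(\tau,y)\in V_n$ occurs exactly once. Finally, take
$F=\set{\tau_1}\times V_{n-r}$, which has codimension $2r$.
\end{proof}

\section{Encryption with a small fixed ancilla}
\label{sec-ancilla}

A \emph{perfect scheme} for $d$-dimensional states with key distribution $p$
consists of completely positive trace preserving maps $E_k$ and $D_k$ such that
$D_kE_k$ is the identity, and
\[
R(\rho)\quad=\quad\sum_kp_k\,E_k(\rho)
\]
is the same state $\sigma$ for all states $\rho$. By linearity,
$R(A)=\trace(A)\,\sigma$ for every operator $A$. So for the maximally entangled
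state $\Phi=\density\phi$ on $\complex^d\otimes\complex^d$,
\begin{equation}
\label{eqn-choi}
\sum_kp_k\,(E_k\otimes\mathrm{id})(\Phi)\quad=\quad\sigma\otimes\identity/d.
\end{equation}
Keys of probability zero may be discarded.

The following criterion is the classical-key counterpart
of~\cite[Theorem~2]{LCJ}. We claim no novelty for it.

\begin{lemma}
\label{lem-criterion}
A perfect scheme for $d$-dimensional states with key distribution $p$ exists if
and only if $p_k\le1/d^2$ for all $k$.
\end{lemma}

\begin{proof}
Apply $D_k\otimes\mathrm{id}$ to Equation~(\ref{eqn-choi}) and drop the other
keys, to get $p_k\Phi\le D_k(\sigma)\otimes\identity/d$. The expectation in
$\ket\phi$ gives $p_k\le1/d^2$.

Conversely, such a $p$ is a mixture of uniform distributions on sets $S$ of
$d^2$ keys, since these are the vertices of the polytope defined by the bound.
Let $\lambda_S$ be the coefficients. Alice prepares
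$\omega_k=\sum_{S\ni k}\frac{\lambda_S}{d^2p_k}\density S$. Controlled on $S$,
she applies the quantum one-time pad, using the position of $k$ in $S$ as its
key. Given $S$, this position is uniformly distributed.
\end{proof}

To do better, we use the theorem of Horn in the following form. (It is usually
stated for the Gram matrix of the vectors $\sqrt{a_k}\,v_k$.)

\begin{lemma}[Horn~\cite{Horn}]
\label{lem-horn}
Let $\lambda_1,\dots,\lambda_m$ and $a_1,\dots,a_N$ be non-negative numbers
with the same sum. Suppose that for each $j<m$, any $j$ or fewer of the $a_k$
sum to at most the sum of the $j$ largest $\lambda_i$. Then there are unit
vectors $v_k\in\reals^m$ with $\sum_ka_k\density{v_k}=\diag(\lambda)$.
\end{lemma}

The next lemma shows that for the spectra we need, the vectors may be confined
to the paths of any binary tree. We will often use the fact that from numbers
in $[0,1]$ with sum at least $\alpha\ge0$, we can select some with sum in
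$[\alpha,\alpha+1)$, by taking them one at a time.

\begin{lemma}
\label{lem-frame}
Let $T$ be a binary tree with $m\ge0$ nodes, and let $f$ and $e_\nu$,
$\nu\in T$, be real orthonormal vectors. Let $a_k\in[0,1]$ be numbers with sum
$m+w$, where $w\in[0,1]$. Then there are real unit vectors $v_k$, each in the
span of $f$ and the vectors $e_\nu$ on a single path, such that
\[
\sum_ka_k\density{v_k}\quad=\quad w\density f+\sum_{\nu\in T}\density{e_\nu}.
\]
\end{lemma}

\begin{proof}
If $m=0$, take $v_k=f$. Otherwise let $e$ be the vector at the root, and let
the two subtrees below it have $m_1,m_2\ge0$ nodes. Select a set of the $a_k$
with sum $m_1+w_1$, where $w_1\in[0,1)$. The rest sum to more than $m_2$, so we
can select from them a second set with sum $m_2+w_2$, where $w_2\in[0,1)$.

The numbers not selected, together with $w_1$ and $w_2$, lie in $[0,1]$ and sum
to $1+w$. Lemma~\ref{lem-horn} assigns them unit vectors in the plane of $e$
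and $f$ whose weighted projections sum to $\density e+w\density f$. Let $f_i$
be the vector assigned to $w_i$. Apply the induction hypothesis to the $i$th
subtree and the $i$th selected set, with $f_i$ in place of $f$, and add the
resulting identities.
\end{proof}

Call a unit vector $v\in\reals^{V_n}$ \emph{admissible} if the non-zero
elements of $V_n$ in its support anticommute pairwise.

\begin{lemma}
\label{lem-unitary}
Let $v_k\in\reals^{V_n}$ be admissible, with
$\sum_ka_k\density{v_k}=\diag(\lambda)$. For every $x\in V_n$ there are unitary
operators $U_k$ on $n$ qubits such that for all $\rho$,
\[
\sum_ka_k\,U_k\rho\,U_k^\dagger\quad=\quad
\sum_{z\in V_n}\lambda(z)\,P_{x+z}\,\rho\,P_{x+z}.
\]
\end{lemma}

\begin{proof}
Let $H_k=\sum_{z\ne0}v_k(z)P_z$ and
$U_k=P_x(\mathrm i\,v_k(0)\identity+H_k)$. The operator $H_k$ is Hermitian, and
by admissibility $H_k^2=(1-v_k(0)^2)\identity$. So $U_k$ is unitary. When we
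expand the left hand side, the cross terms vanish, because
$\sum_ka_kv_k(z)v_k(z')=0$ for $z\ne z'$.
\end{proof}

Theorem~\ref{thm-tree} and the last two lemmas give our first main result.

\begin{theorem}
\label{thm-ancilla}
Let $p$ be a distribution on finitely many keys with $p_k\le4^{-n}$ for all
$k$, and let $s=s(n)=O(\log^*n)$. There are unitary operators $U_k$ on $n+s$
qubits such that for every $n$-qubit state $\rho$,
\[
\sum_kp_k\,U_k\Big(\rho\otimes\frac{\identity}{2^s}\Big)U_k^\dagger
\quad=\quad\frac{\identity}{2^{n+s}}.
\]
In particular, any key distribution that admits a perfect scheme for $n$ qubits
admits one with a fixed ancilla of $O(\log^*n)$ qubits.
\end{theorem}

\begin{proof}
Let $T\subset V_{n+s}$ be the tree from Theorem~\ref{thm-tree}, which has
$4^n-1$ nodes. Apply Lemma~\ref{lem-frame} with $a_k=4^np_k$ and $w=1$, taking
the $e_\nu$ and $f=e_0$ from the standard basis of $\reals^{V_{n+s}}$. The
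resulting vectors are admissible. By Lemma~\ref{lem-unitary} with $x=0$, there
are unitary operators for which the left hand side equals
\[
4^{-n}\sum_{(y,\gamma)\in T\cup\set0}
P_y\rho P_y\otimes P_\gamma\frac{\identity}{2^s}P_\gamma
\quad=\quad
\Big(4^{-n}\sum_{y\in V_n}P_y\rho P_y\Big)\otimes\frac{\identity}{2^s}.
\]
The first factor is $\identity/2^n$. The last assertion follows from
Lemma~\ref{lem-criterion}.
\end{proof}

\section{Encryption with no ancilla}
\label{sec-unitary}

Throughout this section, the \emph{weight} of key $k$ is $a_k=4^np_k$. We say
that a set of keys \emph{places mass} $\lambda(x)$ at each $x\in V_n$ if there
are unitary operators $U_k$, one for each key in the set, with
\[
\sum_ka_k\,U_k\rho\,U_k^\dagger\quad=\quad\sum_x\lambda(x)\,P_x\rho P_x
\qquad\text{for all }\rho.
\]
The masses placed by disjoint sets of keys add. We obtain a perfect scheme with
no ancilla if all the keys together place mass $1$ at every point.

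With one spare bit of min-entropy, Spectral Tetris~\cite{CFMWZ,CHKWZ} applies
directly.

\begin{lemma}
\label{lem-onebit}
If $p_k\le4^{-n}/2$ for all $k$, then $p$ admits a perfect scheme for $n$
qubits with no ancilla.
\end{lemma}

\begin{proof}
List the points of $V_n$ as $x_1,x_2,\dots$ and fill them in order. Suppose
$x_i$ is not the last point and still needs mass $\alpha\in(1/2,1]$. The
weights are at most $1/2$, so we can select unused keys of total weight
$\alpha+\beta$ with $\beta\in[0,1/2)$. Every unit vector supported on
$\set{0,x_i+x_{i+1}}$ is admissible. By Lemmas~\ref{lem-horn}
and~\ref{lem-unitary}, the selected keys place mass $\alpha$ at $x_i$ and
$\beta$ at $x_{i+1}$. Then $x_{i+1}$ needs mass $1-\beta\in(1/2,1]$, and we
continue. At the last point $x$, set $U_k=P_x$ for all the remaining keys.
\end{proof}

The spare bit can be reduced to an exponentially small amount.

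\begin{theorem}
\label{thm-unitary}
Let $c(n)=4^{7s(n)+14}=2^{O(\log^*n)}$. Let $p$ be a distribution on finitely
many keys with $p_k\le1/(4^n+c(n))$ for all $k$. There are unitary operators
$U_k$ on $n$ qubits such that $\sum_kp_kU_k\rho\,U_k^\dagger=\identity/2^n$ for
every state $\rho$.
\end{theorem}

We let $s$ of the message qubits play the part of the ancilla, so that $V_n$ is
covered by $4^s$ translates of one tree. Each translate can be filled by
Lemma~\ref{lem-frame}, except for a fractional mass at one point. The work is
in passing these fractions from one translate to the next.

\medskip
\begin{proof}
Let $s=s(n)$. If $n\le7s+14$, then $c(n)\ge4^n$ and Lemma~\ref{lem-onebit}
applies. So assume $n>7s+14$, and let $m=n-4s-13$ and $L=4^s$. Since
$c(n)\ge2\cdot4^{n-m}$,
\begin{equation}
\label{eqn-slack}
a_k\quad\le\quad\frac1{1+2\cdot4^{-m}}\quad\le\quad1-4^{-m}.
\end{equation}

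\medskip\noindent\emph{Tiles.}
Let $T\subset V_{n-s}\oplus V_s=V_n$ and $F\subset V_{n-s}$ be given by
Theorem~\ref{thm-tree}. Write
$K=\set0\times V_s=\set{\kappa_1,\dots,\kappa_L}$. The trees $\kappa_i+T$,
which we call \emph{tiles}, partition $V_n\setminus K$. Every point of
$F\times V_s$ is a leaf of a tile. This affine space has codimension at most
$s$, so it contains $L+1$ distinct cosets $A_0,\dots,A_L$ of a subspace $S$ of
codimension $3s+1$. Note that $|S^\perp|=2^{3s+1}$.

\medskip\noindent\emph{Cells.}
We next choose points $b_i\in A_{i-1}$ for $1\le i\le L+1$. For each $i\le L$
we also choose, inside $A_i\setminus\set{b_{i+1}}$, a set $G_i$ of eight points
and $21$ binary trees of $4^m-1$ points each, all disjoint. We call
\[
\Gamma_i\quad=\quad\set{\kappa_i,\,b_i,\,b_{i+1}}\cup G_i
\]
the $i$th \emph{cell}, and call these trees its \emph{side trees}. They will
have the following property.
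\begin{quote}
$(*)$ If $\Pi$ is a path in a side tree of $\Gamma_i$, then the non-zero
elements of $\kappa_i+(\Gamma_i\cup\Pi)$ anticommute pairwise.
\end{quote}
We proceed in order of $i$, maintaining $\kappa_i+b_i\notin S^\perp$ for
$i\le L$. We can start because $|A_0|>|S^\perp|$.

Given $b_i$, let $z=\kappa_i+b_i$. As $z\notin S^\perp$, some
$z'\in\kappa_i+A_i$ anticommutes with $z$. The subspace
$S\cap\set{z,z'}^\perp$ has codimension at most $3s+3$. It therefore contains a
non-degenerate subspace $W$ that we may identify with
$V_{n-3s-3}=V_5\oplus V_5\oplus V_{m+s}$. For $w,w'\in W$,
\begin{equation}
\label{eqn-cell}
[z,\,z'+w]=1,\qquad[z'+w,\,z'+w']=[w,w'].
\end{equation}
Let $\psi(w)=\kappa_i+z'+w$, an injection from $W$ into $A_i$. In $V_5$, take
pairwise anticommuting vectors $g_1,\dots,g_{10}$, and distinct pairwise
commuting vectors $h_1,\dots,h_{21}$. Let $T'\subset V_{m+s}$ be an
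anticommuting binary tree with $4^m-1$ nodes, again from
Theorem~\ref{thm-tree}. Define
\[
b_{i+1}=\psi(g_1,0,0),\qquad G_i=\set{\psi(g_j,0,0):2\le j\le9},
\]
and let the $l$th side tree be $\set{\psi(g_{10},h_l,\nu):\nu\in T'}$.
Property~$(*)$ follows from Equation~(\ref{eqn-cell}). We may choose the
identification so that $(g_1,0,0)$ is any non-zero vector of $W$. Since
$|W|-1>|S^\perp|$, we can thus ensure $\kappa_{i+1}+b_{i+1}\notin S^\perp$ when
$i<L$.

\medskip\noindent\emph{Reserving keys for the cells.}
To apply Lemma~\ref{lem-horn} in a cell, we need a supply of weights bounded
away from $1$. Call a key \emph{light} if its weight is at most $2/3$, and
\emph{heavy} otherwise. A \emph{bundle} is formed by taking heavy keys one at a
time until the sum of the numbers $1-a_k$ first reaches $1/3$. This sum is then
less than $2/3$. By Equation~(\ref{eqn-slack}), a bundle has $j\le4^m$ keys.
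Its total weight is $(j-1)+u$ for some $u\in(1/3,2/3]$, which we call its
\emph{value}. The value of a light key is its weight.

For each $i$, reserve unused light keys and bundles for $\Gamma_i$, one at a
time, until their total value $y_i$ first reaches $7$. Then $7\le y_i<8$, and
at most $21$ bundles are reserved for $\Gamma_i$. We do not run out of keys.
Indeed, the weight reserved in all is at most $L(21\cdot4^m+8)<4^n-4^m$, so
whenever no light key is left, more than $4^m$ heavy keys are.

Give each bundle its own side tree of its cell. If the bundle has $j$ keys,
prune this tree to $j-1$ nodes by repeatedly deleting leaves. Discard the other
side trees. Let $T_i$ be what remains of the tile $\kappa_i+T$ after removing
the points $b_1,\dots,b_{L+1}$, the sets $G_1,\dots,G_L$, and all the pruned
side trees. Only leaves are removed, so $T_i$ is a binary tree. Now $V_n$ is
the disjoint union of $K$, the removed sets, and the $T_i$. Counting points, we
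find that the unreserved keys have total weight
\[
1+\sum_{i=1}^L\big(|T_i|+10-y_i\big).
\]

\medskip\noindent\emph{Distributing the other keys.}
Let $\beta_0=0$. For $i=1,\dots,L$ in turn, select two disjoint sets $I_i$ and
$J_i$ of unused keys, of total weights
\[
|T_i|+w_i\qquad\text{and}\qquad(10-y_i-w_i-\beta_{i-1})+\beta_i,
\]
respectively, with $w_i,\beta_i\in[0,1]$. The quantity in parentheses is
positive. By induction, the unused weight before step $i$ is
\[
1-\beta_{i-1}+\sum_{j\ge i}\big(|T_j|+10-y_j\big),
\]
so both selections are possible. At the last step we let $J_L$ consist of all
the remaining keys, which gives $\beta_L=1$.

\medskip\noindent\emph{Placing the mass.}
The tree $\kappa_i+T_i\subseteq T$ is anticommuting. By Lemma~\ref{lem-frame},
and Lemma~\ref{lem-unitary} with $x=\kappa_i$, the keys in $I_i$ place mass $1$
at each point of $T_i$ and mass $w_i$ at $\kappa_i$.

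Define $\lambda$ on the eleven points of $\Gamma_i$ by
\[
\lambda(\kappa_i)=1-w_i,\quad\lambda(b_i)=1-\beta_{i-1},\quad
\lambda(b_{i+1})=\beta_i,\quad\lambda=1\text{ on }G_i.
\]
List the values reserved for $\Gamma_i$ together with the weights in $J_i$.
These numbers have the same sum as $\lambda$. Each is at most $1$, so the
hypothesis of Lemma~\ref{lem-horn} holds for $j\le8$. Each reserved value is at
most $2/3$. Each weight $a$ in $J_i$ satisfies $a\le2/3+a/3$, and these weights
sum to at most $4$. Hence any ten or fewer numbers in the list sum to at most
$20/3+4/3=8$, and the hypothesis also holds for $j=9,10$.

So there are unit vectors supported on $\Gamma_i$, one for each number in the
list, whose weighted projections sum to $\diag(\lambda)$. For each bundle,
apply Lemma~\ref{lem-frame} to its keys and its pruned side tree, with $f$ the
vector assigned to its value. Every key that is in $J_i$ or is reserved for
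$\Gamma_i$ now has a vector supported on $\Gamma_i$ and at most one path of a
side tree. By~$(*)$, these vectors are admissible once we translate the
coordinates by $\kappa_i$. By Lemma~\ref{lem-unitary}, these keys place mass
$\lambda$ on $\Gamma_i$ and mass $1$ at each point of its pruned side trees.

In total, $\kappa_i$ receives $w_i+(1-w_i)$, and for $2\le i\le L$ the point
$b_i$ receives $\beta_{i-1}+(1-\beta_{i-1})$. The points $b_1$ and $b_{L+1}$
receive $1-\beta_0=1$ and $\beta_L=1$. Every other point receives mass $1$ from
exactly one set of keys. So the scheme is perfect.
\end{proof}

\section{Keys that require an ancilla}
\label{sec-limits}

One might now expect the criterion in Lemma~\ref{lem-criterion} to hold for
ancilla-free schemes in every dimension. It does not.

\begin{theorem}
\label{thm-odd}
Let $d\ge3$ be odd and $\delta=1/(11d)$. Let $p$ give probability
$1/(d^2+\delta)$ to each of $d^2-2$ keys, and divide the rest equally among
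three more keys. Then $\max_kp_k=1/(d^2+\delta)$, so $p$ admits a perfect
scheme for $d$-dimensional states. But in every such scheme the ciphertext has
dimension at least $2d$.
\end{theorem}

\begin{proof}
The three last keys, which we number $0,1,2$, have probability
$(2+\delta)/(3(d^2+\delta))$ each. This gives the first claim.

Suppose the ciphertext has dimension $d'<2d$. By~\cite[Theorem~2.1]{NS}, the
ancillas have dimension $\lfloor d'/d\rfloor=1$, so each $E_k$ is conjugation
by an isometry. We apply the rank argument of~\cite[Section~3]{NS}.
Equation~(\ref{eqn-choi}) gives $d\cdot\operatorname{rank}\sigma\le d^2+1$, so
$\sigma$ has rank at most $d$. Its support contains the range of every
isometry. We may therefore assume that $E_k(\rho)=U_k\rho\,U_k^\dagger$ for
unitary operators $U_k$ on $\complex^d$, and that $\sigma=\identity/d$.

Let $a_k=d^2p_k$. By Equation~(\ref{eqn-choi}), the Gram matrix of the vectors
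$\sqrt{a_k}\,(U_k\otimes\identity)\ket\phi$ is a projection of rank $d^2$ in
dimension $d^2+1$. It thus equals $\identity-\density\xi$ for a unit vector
$\xi$. After changing the phases of the $U_k$, we have $\xi_k=\sqrt{1-a_k}$.
Let $q=1-a_0$. Then
\begin{equation}
\label{eqn-gram}
\trace(U_j^\dagger U_k)\quad=\quad-\frac{dq}{1-q}
\qquad\text{for distinct }j,k\in\set{0,1,2}.
\end{equation}
As $\xi$ is a unit vector, $1-3q=(d^2-2)\delta/(d^2+\delta)$, which lies in
$(0,\delta)$.

Let $\zeta=e^{2\pi\mathrm i/3}$, and let
$B_j=\frac13\sum_{k=0}^2\zeta^{jk}U_k$ for $j=0,1,2$. These operators have norm
at most $1$. Since the $U_k$ are unitary,
\begin{equation}
\label{eqn-fourier}
\sum_jB_jB_j^\dagger=\identity,\qquad
B_0^\dagger B_1+B_1^\dagger B_2+B_2^\dagger B_0=0.
\end{equation}
Let $\epsilon=\fnorm{B_0}^2$, where $\fnorm\cdot$ is the Frobenius norm.
Equation~(\ref{eqn-gram}) gives
\[
\epsilon\ =\ \frac{d(1-3q)}{3(1-q)}\ <\ \frac{d\delta}2\ =\ \frac1{22},
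\qquad
\fnorm{B_1}^2\ =\ \fnorm{B_2}^2\ =\ \frac{d-\epsilon}2.
\]
We show that $M=B_1B_1^\dagger$ is too close to a projection to have this
trace. The second identity in Equation~(\ref{eqn-fourier}) gives
$\fnorm{B_1^\dagger B_2}\le2\sqrt\epsilon$. By the first,
\[
\trace\big(M(\identity-M)\big)\quad=\quad
\fnorm{B_1^\dagger B_2}^2+\fnorm{B_1^\dagger B_0}^2\quad\le\quad5\epsilon.
\]
Each eigenvalue $\mu\in[0,1]$ of $M$ is within $2\mu(1-\mu)$ of an integer. So
$\trace M=(d-\epsilon)/2$ is within $10\epsilon$ of an integer. Since $d$ is
odd, this means $(1-\epsilon)/2\le10\epsilon$, or $\epsilon\ge1/21$, a
contradiction.
\end{proof}

Theorem~\ref{thm-ancilla} says that for qubits and a known key distribution,
a key-dependent ancilla admits no additional keys. Our last example shows that
the distribution must indeed be known.

\begin{theorem}
\label{thm-family}
For every $n\ge1$ there is a finite set of distributions on a common set of
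keys with the following properties.
\begin{enumerate}
\item Some scheme for $n$ qubits, with one key-dependent ancilla qubit, is
perfect for every distribution in the set.
\item For every scheme with a fixed ancilla, of any dimension, and any two
distinct messages, the two average ciphertexts differ under some distribution
in the set.
\end{enumerate}
\end{theorem}

\begin{proof}
The keys are $\mathsf a_x$, $\mathsf b_y$ and $\mathsf c_{xy}$, for
$x,y\in V_n$. Let $p$ be uniform on the keys of the first two kinds. Let
$p^{xy}$ be obtained from $p$ by moving the probability of $\mathsf a_x$ and of
$\mathsf b_y$ to $\mathsf c_{xy}$. The set consists of $p$ and all the
$p^{xy}$.

For the first claim, take
\[
E_{\mathsf a_x}(\rho)=P_x\rho P_x\otimes\density0,\qquad
E_{\mathsf b_y}(\rho)=P_y\rho P_y\otimes\density1,
\]
and $E_{\mathsf c_{xy}}=\frac12(E_{\mathsf a_x}+E_{\mathsf b_y})$. The last map
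is a Pauli operation controlled by a completely mixed ancilla qubit, so it is
invertible. Each distribution in the set gives the average ciphertext
$\identity/2^{n+1}$.

For the second claim, let $\rho_0\ne\rho_1$ be the messages, and let
$\Delta_k=U_k((\rho_0-\rho_1)\otimes\omega)U_k^\dagger$. As the ancilla is
fixed, all the $\Delta_k$ have the same non-zero Frobenius norm. Suppose they
average to zero under every distribution in the set. Comparing $p$ with
$p^{xy}$ gives
$\Delta_{\mathsf c_{xy}}=\frac12(\Delta_{\mathsf a_x}+\Delta_{\mathsf b_y})$.
The norm is strictly convex, so $\Delta_{\mathsf a_x}=\Delta_{\mathsf b_y}$ for
all $x$ and $y$. The average under $p$ is then this common non-zero operator, a
contradiction.
\end{proof}

We do not know whether $c(n)$ may be replaced by $0$ in
Theorem~\ref{thm-unitary}, which would remove the ancilla from
Theorem~\ref{thm-ancilla} altogether. For $n=1$ it may, since every unit vector
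in $\reals^{V_1}$ is admissible. Theorem~\ref{thm-odd} shows that a proof for
larger $n$ could not extend to odd dimensions.

\end{document}
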